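# One Partition Is Nearly Optimal for Every Dataset in Robustness-Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent robustness bounds scale with the number of cells that the training set occupies in a partition fixed in advance. This paper asks which partition to fix. We prove that one random partition of $\mathbb R^d$, ball carving, is nearly optimal for all datasets at once. Let $W$ be the volume of the union of the radius-$r$ balls around the training points, divided by the volume of one ball. Ball carving has $O(W\ln(eW))$ occupied cells in expectation, with a constant independent of the dimension and the sample size. Conversely, a partition of radius $r$ cannot guarantee fewer than $W/4$, even if it is designed knowing the dataset up to a rigid motion. The logarithm is necessary up to a $\ln\ln W$ factor. For the multinomial deviation that governs the generalization gap, ball carving is optimal for every boundedly supported distribution, up to an absolute constant and an additive $O(n^{-1/2})$. In examples, it has $O(1)$ occupied cells where the usual grid has $n$.

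## 1 Introduction

Algorithmic robustness (Xu & Mannor, 2012) derives generalization from the behavior of the loss near the training points. Nearness is expressed through a partition of the sample space $\mathcal Z$.

**Definition 1.** An algorithm $\mathcal A$ is *$(K,\epsilon(\cdot))$-robust* for a partition $\{\mathcal C_k\}_{k=1}^K$ if $|\ell(\mathcal A_S,s)-\ell(\mathcal A_S,z)|\le\epsilon(S)$ whenever $s\in S$ and $z\in\mathcal Z$ share a cell.

Xu and Mannor bounded the generalization gap by $\epsilon(S)+O(\sqrt{K/n})$. Kawaguchi et al. (2022) replaced $K$, up to a logarithm, by the number $|\mathcal T_S|$ of occupied cells, and Than et al. (2024) refined the term $\epsilon(S)$.

Replacing $K$ by $|\mathcal T_S|$ changes what makes a partition good. Minimizing $K$ does not involve the data. The count $|\mathcal T_S|$ does, and yet the partition must be chosen first. The lasso example of Kawaguchi et al. obtains a small count by aligning the data with a grid, and the same grid can be very poor for other data. *Is there a single partition that makes $|\mathcal T_S|$ nearly as small as possible for every dataset?*

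The closest earlier results concern particular shapes. Ball carving was analyzed for pairs of points by Charikar et al. (1998) and Andoni & Indyk (2006), and in general norms by Naor (2021). Work on sparse partitions counts the cells that meet a ball (Filtser, 2020; Czumaj et al., 2022; Filtser et al., 2025). For cells of radius $r$ and a ball of radius $\beta r$, $\beta\le1$, it gives an upper bound $\tilde O(d)e^{O(\beta d)}$ and a lower bound $e^{\Omega(\beta d)}$. Very large cubes lead to the classical covering problem (Rogers, 1957; Coxeter et al., 1959). To our knowledge, no partition was known to be nearly optimal for every shape. Our contributions are as follows.

1. Section 3.1 determines the optimal number of occupied cells of every finite set up to one logarithm of that number, and shows that ball carving attains it.
2. Section 3.2 shows that the same partition is optimal up to an absolute constant for the multinomial deviation.
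3. Section 4 compares ball carving with the grid on low-dimensional and Gaussian data.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, $B(y,\rho)=y+\rho B$, and $\omega=\operatorname{vol}(B)$. The vector $g$ is standard Gaussian, and $\theta$ is uniform on the unit sphere. The Gaussian width of a set is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$. The letters $c,C$ denote positive absolute constants.

### 2.2 Problem Setting and Background

Let $\mathcal Z\subset\mathbb R^d$ be bounded, let $S=(z_i)_{i=1}^n$ be drawn iid from $P$, and let $\ell\ge0$. Put
$$\operatorname{gap}(S)=\mathbb E_z\ell(\mathcal A_S,z)-\frac1n\sum_{i}\ell(\mathcal A_S,z_i),\qquad \zeta(\mathcal A_S)=\sup_{z\in\mathcal Z}\ell(\mathcal A_S,z).$$

An *$r$-partition* is a countable Borel partition of $\mathbb R^d$ in which each cell lies in a ball of radius $r$. These are the partitions produced by $r$-covers. A partition may be random, provided it is independent of the data and the relation of sharing a cell is jointly measurable.

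For a partition $\Pi$, let $n_k$ be the number of training points in cell $k$ and let $p_k$ be the probability of that cell. Define
$$N_\Pi(S)=|\mathcal T_S|=|\{k:n_k\ge1\}|,\qquad \Phi_\Pi(S)=\frac1n\sum_k\sqrt{n_k},\qquad \Delta_\Pi(S)=\frac12\sum_k\Big|p_k-\frac{n_k}n\Big|.$$

**Proposition 1** (Kawaguchi et al., 2022). *If $\mathcal A$ is $(K,\epsilon(\cdot))$-robust, then with probability at least $1-\delta$,*
$$\operatorname{gap}(S)\le\epsilon(S)+\zeta(\mathcal A_S)\Big((\sqrt2+1)\sqrt{\tfrac{|\mathcal T_S|\ln(2K/\delta)}n}+\tfrac{2|\mathcal T_S|\ln(2K/\delta)}n\Big).$$

Such bounds start from the deterministic inequality
$$\operatorname{gap}(S)\le\epsilon(S)+\zeta(\mathcal A_S)\Delta_\Pi(S).\tag{1}$$
To see it, let $a_k\in[0,\zeta]$ be the mean loss in cell $k$. Then $\sum_k a_kp_k\le\sum_k a_kn_k/n+\zeta\Delta_\Pi$, and robustness bounds $\sum_k a_kn_k/n$ by the training loss plus $\epsilon(S)$. The indicator of the underrepresented cells gives equality in (1). Thus $\Delta_\Pi$ is the largest gap of a $(K,0)$-robust algorithm with loss in $[0,1]$.

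For a given partition, the right empirical measure of $\Delta_\Pi$ is known to be $\Phi_\Pi\le\sqrt{|\mathcal T_S|/n}$.

**Proposition 2** (Cohen et al., 2020, Theorem 2.1). *For every fixed countable partition, $\mathbb E\Delta_\Pi(S)\le\mathbb E\Phi_\Pi(S)$.*

Some restriction on the competing partitions is needed, since one could be built around $S$ itself. Valiant & Valiant (2016) let a competitor know a distribution up to relabeling. Similarly, we let it know $S$ up to a rigid motion $\tau$:
$$\operatorname{OPT}_r(S)=\inf_{\text{random }r\text{-partitions }\Pi}\ \sup_\tau\ \mathbb E\,N_\Pi(\tau S).$$

## 3 Main Theorems

This section states the results. Complete proofs are in the appendices.

### 3.1 Algorithmic Robustness

**Definition 2** (Ball carving). Take a Poisson process of pairs $(y,t)\in\mathbb R^d\times(0,\infty)$ with intensity $dy\,dt/\operatorname{vol}(rB)$. Assign each point of $\mathbb R^d$ to the earliest ball $B(y,r)$ containing it. The resulting $r$-partition is denoted by $\Pi_r$.

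The quantity that describes all partitions is
$$W_r(S)=\frac{\operatorname{vol}(S+rB)}{\operatorname{vol}(rB)}\in[1,n].$$

**Theorem 1.** *For every $d$, every $r>0$ and every nonempty finite $S\subset\mathbb R^d$,*
$$\mathbb E\,N_{\Pi_r}(S)\le C\,W_r(S)\ln\big(eW_r(S)\big).$$

Two other bounds follow from standard arguments. Coupon collecting gives $W_r(S)(1+\ln n)$, and a randomly shifted Rogers covering gives $O(d\ln d)\,W_r(S)$. In Theorem 1, neither $n$ nor $d$ appears.

**Theorem 2.** *Let $\Pi$ be any $r$-partition, let $S\subset RB$ be finite, and let $M>R+2r$. Let $\tau z=\Gamma z+X$, where $\Gamma$ is a Haar orthogonal matrix and $X$ is uniform on $MB$, independently. Then*
$$\mathbb E_\tau N_\Pi(\tau S)\ge\frac14\Big(1-\frac{R+2r}M\Big)^dW_r(S).$$
*In particular, $\operatorname{OPT}_r(S)\ge W_r(S)/4$.*

The cells in Theorem 2 need not be convex or connected. Together, the two theorems answer our question: for every $S$,
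$$\operatorname{OPT}_r(S)\le\mathbb E\,N_{\Pi_r}(S)\le C\operatorname{OPT}_r(S)\ln\big(e\operatorname{OPT}_r(S)\big).$$

No partition removes the logarithm from Theorem 1. Let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls. Coxeter et al. (1959) proved that $\vartheta_d\ge cd$.

**Proposition 3.** *For every $d\ge2$ there is a finite $S\subset\mathbb R^d$ such that $W=W_r(S)$ satisfies $\ln W=\Theta(d\ln d)$, and every $r$-partition satisfies*
$$N_\Pi(S)\ge e^{-2}\vartheta_dW\ge c\,\frac{W\ln W}{\ln\ln W}.$$

Hence Theorem 1 contains Rogers' estimate $\vartheta_d=O(d\ln d)$ as a special case. Improving $\ln W$ to $o(\ln W)$, by any partition, would give $\vartheta_d=o(d\ln d)$. The best bound we know of is $(\frac12+o(1))d\ln d$ (Dumer, 2007).

### 3.2 Concentration Bounds for the Multinomial Distribution

For the deviation itself, no logarithm is lost. Let $m_S(y)=|\{i:\|z_i-y\|\le r\}|$ and
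$$\Lambda_r(S)=\frac1{n\operatorname{vol}(rB)}\int\sqrt{m_S(y)}\,dy.$$
By Cauchy–Schwarz, $\Lambda_r(S)\le\sqrt{W_r(S)/n}$. Write $\bar\Delta_\Pi(P)$ for the mean of $\Delta_\Pi(S)$ over $S\sim P^n$ and $\Pi$.

**Theorem 3.** *For every dataset $S$ and every random $r$-partition $\Pi$,*
$$\mathbb E\,\Phi_{\Pi_r}(S)\le2\Lambda_r(S)\le8\sup_\tau\mathbb E\,\Phi_\Pi(\tau S).$$
*Moreover, for every $P$ with bounded support and every $n$,*
$$\bar\Delta_{\Pi_r}(P)\le46\sup_\tau\bar\Delta_\Pi(\tau P)+\frac{12}{\sqrt n}.$$

Cohen et al. (2020) determine the deviation of a given partition. Theorem 3 optimizes it over partitions. It also yields a generalization bound that does not require constructing the partition.

**Corollary 1.** *Suppose $|\ell(\mathcal A_S,s)-\ell(\mathcal A_S,z)|\le\epsilon(S)$ whenever $s\in S$, $z\in\mathcal Z$ and $\|s-z\|\le2r$. With probability at least $1-\delta$,*
$$\operatorname{gap}(S)\le\epsilon(S)+\zeta(\mathcal A_S)\Big(2\Lambda_r(S)+\sqrt{\tfrac{2\ln(1/\delta)}n}\Big).$$

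Both statistics can be estimated by sampling. With $X$ uniform on $B$,
$$W_r(S)=\sum_i\mathbb E\big[m_S(z_i+rX)^{-1}\big],\qquad\Lambda_r(S)=\frac1n\sum_i\mathbb E\big[m_S(z_i+rX)^{-1/2}\big].$$

### 3.3 Discussion and Extensions

#### 3.3.1 Proof Ideas and Challenges

Let $S_t$ be the part of $S$ still uncovered at time $t$. New occupied cells arrive at rate $W_r(S_t)$, so it suffices to halve this rate in time $O(\ln(eW_r(S)))$. The main step shows that, at a suitable radius, a typical ball meets $S$ in boundedly many pieces of small Gaussian width. If this failed, randomly displacing the centers would make $\operatorname{vol}(S+\rho B)$, for some $\rho<r$, larger than the Brunn–Minkowski inequality permits. Pieces of small width are then covered quickly, however many points they contain. The use of covering numbers together with local widths parallels Mourtada's (2023) description of the Wills functional, the Gaussian analogue of $W_r$.

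For the lower bound, averaging over translations is standard (Charikar et al., 1998; Filtser, 2020). It reduces the problem to comparing $\operatorname{vol}(\mathcal C+\Gamma S)$ with $\operatorname{vol}(\mathcal C)$ for one cell $\mathcal C$. Brunn–Minkowski settles this when $S$ is a ball, but gives only the trivial bound when $S$ is finite. We instead pass to an extremal cell, which can be taken rotation invariant. We thicken it into a spherical shell by the argument that Petridis (2012) introduced for Plünnecke's inequality, and then treat shells directly.

#### 3.3.2 Other Norms

Lasso is robust in the $\ell_\infty$ norm (Xu & Mannor, 2012). To cover such cases we carve with an auxiliary body, as Naor (2021) does for pairs of points. Call a closed symmetric convex set $G$ *admissible* if $G\supset B/(2\sqrt d)$ and $\operatorname{vol}(B\cap G)\ge3\omega/4$.

**Theorem 4.** *Theorem 1 remains true when the balls $y+rB$ in Definition 2 are replaced by $y+r(B\cap2G)$, for any admissible $G$. In particular, there is a random partition with cells of $\ell_\infty$-radius $\nu$ that satisfies the bound of Theorem 1 with $r=\nu\sqrt{d/(8\ln(8d))}$.*

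Every partition of $\ell_\infty$-radius $\nu$ obeys Theorem 2 with $r=\nu\sqrt d$. The two bounds therefore agree up to a factor $O(\sqrt{\ln(8d)})$ in the radius and one logarithm in the count.

## 4 Examples

Here "the grid" is the randomly shifted cubic grid of $\ell_\infty$-radius $\nu$, and "carving" is the partition of Theorem 4 with the same radius. Both give the same guarantee $\epsilon(S)$ for lasso. Details are in Appendix E.

**Example 1** (Lasso with low-dimensional data). Let $S$ lie in a $p$-dimensional cube of side $R$, in any position. Carving has $O(W\ln(eW))$ occupied cells on average, where
$$W\le\big(1+3(R/\nu)\sqrt{\ln(8d)}\big)^p.$$
If $p$ divides $d$, one such cube meets $\big(1+\frac R{2\nu}\sqrt{d/p}\big)^p$ grid cells on average. Thus a power of the ambient dimension is replaced by a power of its logarithm.

**Example 2** (A Gaussian cluster). Let $z_i\sim N(\mu_0,\sigma^2I_d)$, where $2\le n\le\exp(d^{1/4})$ and $\sigma=\nu/\sqrt{d\ln(8d)\ln n}$. With probability tending to one as $d\to\infty$, the grid has $|\mathcal T_S|=n$, while the expected count under carving is $O(1)$.

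**Example 3** (A limit for all partitions). If the training points are pairwise at distance at least $r\sqrt{8\ln(n)/d}$, then $\operatorname{OPT}_r(S)\ge n/8$. This holds even when $S$ fits inside one ball of radius $r$.

## 5 Conclusion

Among data-independent partitions of a given Euclidean radius, ball carving is nearly optimal for every dataset. Knowing the shape of the data in advance gains at most a logarithmic factor for $|\mathcal T_S|$ and a factor of 8 for $\Phi$.

The results have three limitations. First, we do not know whether the ratio between ball carving and $\operatorname{OPT}_r$ is unbounded. Second, the competitors are constrained by radius. Cells of diameter $2r$ fall under Theorem 2 only at radius $\sqrt2r$, by Jung's theorem. Third, the lower bounds do not apply to methods that build their cells from the sample, such as the net-based bounds of Maurer (2022).

## A Volume Estimates and Standard Tools

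By scaling, we take $r=1$ except in the examples. We set $W_\rho(\emptyset)=0$ and use the following classical facts.

- **Brunn–Minkowski:** $\operatorname{vol}(A+\eta B)^{1/d}\ge\operatorname{vol}(A)^{1/d}+\eta\,\omega^{1/d}$ for nonempty Borel $A$.
- **Urysohn:** $(\operatorname{vol}(A)/\omega)^{1/d}\le w(A)/\mathbb E\|g\|$ for compact $A$. Also, $\mathbb E\|g\|\ge\sqrt{d/2}$.
- **Sudakov:** an $\eta$-separated subset of $A$ has at most $\exp(Cw(A)^2/\eta^2)$ points.
- **Gaussian concentration:** if $A\subset\eta B$ and $Z=\max_{a\in A}\langle g,a\rangle$, then $\operatorname{Var}Z\le\eta^2$ and $\mathbb Ee^{\lambda Z}\le e^{\lambda w(A)+\lambda^2\eta^2/2}$.

**Lemma 1.** *Let $S$ be finite and nonempty, $W=W_1(S)$, and $0<\rho\le1$. Then*
$$W\le W_\rho(S)\le W^{1/\rho},\qquad\operatorname{vol}(S+\rho B)\le\omega W\exp\big(-d(1-\rho)W^{-1/d}\big).$$

*Proof.* The first inequality goes back to Kneser (1951). If $V_s$ is the Voronoi cell of $s$, then $\operatorname{vol}(S+\rho B)=\sum_s\operatorname{vol}(V_s\cap B(s,\rho))$. Since $V_s$ is star-shaped about $s$, each term divided by $\rho^d$ is nonincreasing in $\rho$.

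Brunn–Minkowski, applied to $(S+\rho B)+(1-\rho)B$, gives
$$W^{1/d}\ge\rho W_\rho(S)^{1/d}+1-\rho.$$
The right side is at least $W_\rho(S)^{\rho/d}$ by the weighted AM–GM inequality. Rearranging the display also gives $\rho^dW_\rho(S)\le W(1-(1-\rho)W^{-1/d})^d$. ∎

## B Proof of Theorems 1 and 4

Fix an admissible $G$ and carve with $L=B\cap2G$. Theorem 1 is the case $G=\mathbb R^d$. For a finite set $A$, let $A_t$ be the set of its points that are uncovered at time $t$.

### B.1 Sets of Small Width Are Covered Quickly

**Lemma 2.** *There is an absolute constant $C_1$ such that $\mathbb P(A_t\ne\emptyset)\le10^{-4}$ whenever $t\ge C_1\big(1+d\ln(1+w(A)^2)\big)$.*

*Proof.* Put $D=1+d\ln(1+w(A)^2)$ and $\eta=1/(2\sqrt d)$. Take a maximal $\eta$-separated subset of $A$, of size $M$. Sudakov's inequality gives $\ln M\le Cd\,w(A)^2$. Urysohn's inequality for $A+\frac\eta2B$ gives $M\le(1+6w(A))^d$. Using the first bound when $w(A)\le1$ and the second otherwise, we get $\ln M\le CD$.

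Consider the piece $A'$ of $A$ within distance $\eta$ of one of these points, and translate that point to the origin. Then $A'\subset\eta B\subset G$ and $w(A')\le\min\{w(A),1\}$. Hence $d\,w(A')^2\le2D$.

Let $X_1,\dots,X_m$ be the centers that arrive in $B$ by time $t$. They are iid uniform, and $m$ is Poisson with mean $t$. Call $X_i$ *good* if $X_i\in G$ and $\|X_i\|^2\le1-\frac1{2d}$. This has probability at least $2^{-1/2}-\frac14>0.45$. Except with probability $2e^{-ct}$, we have $m\le2t$ and at least $t/4$ good centers.

Suppose that $a\in A'$ is uncovered and $X_i$ is good. Since $a-X_i\in2G$, we must have $\|a-X_i\|>1$. Expanding the square gives $\langle-X_i,a\rangle>1/(8d)$. On the event above, $Y=-\sum_{i\text{ good}}X_i$ therefore satisfies
$$\max_{a\in A'}\langle Y,a\rangle\ge\frac t{32d}.\tag{2}$$

Condition on $m\le2t$, but not on the number of good centers. For convex $\psi$ and iid copies $\theta_i$ of $\theta$,
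$$\mathbb E\psi(Y)\le\mathbb E\psi\Big(\sum_{i\le m}\theta_i\Big)\le\mathbb E\psi\Big(\frac{\sqrt m\,g}{\mathbb E\|g\|}\Big)\le\mathbb E\psi\big(2\sqrt{t/d}\,g\big).$$
The first step inserts random signs, which is allowed because goodness is symmetric, and applies the contraction principle. The second is Jensen's inequality over the lengths of Gaussian vectors with directions $\theta_i$.

Take $\psi(y)=\exp\big(\frac d{32}\max_{a\in A'}\langle y,a\rangle\big)$. By Markov's inequality and Gaussian concentration, (2) has conditional probability at most
$$\exp\Big(-\frac t{1024}+\frac{w(A')\sqrt{td}}{16}+\frac t{2048}\Big)\le\exp\Big(-\frac t{2048}+\frac{\sqrt{2tD}}{16}\Big).$$
A union bound over the $M\le e^{CD}$ pieces proves the lemma for large $C_1$. ∎

### B.2 Unions of Spherical Caps

Let $\mu(h)=\mathbb P(\theta_1\ge h)$, where $\theta_1$ now denotes the first coordinate of $\theta$. Its density is proportional to $(1-x^2)^{(d-3)/2}$, whose logarithmic derivative is at most $-(d-3)x$ on $[0,1)$. Thus, for $d\ge6$,
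$$\mu(a+v)\le e^{-dav/2}\mu(a)\qquad(a,v\ge0).\tag{3}$$

**Lemma 3.** *Let $10/\sqrt d\le h\le1/2$, $b=1/(h\sqrt d)$ and $h_-=h(1-24b^2)$. Then $\mu(h_-)\ge e^6\mu(h)$. If a finite set $U$ of unit vectors satisfies*
$$\mathbb P\Big(\max_{u\in U}\langle\theta,u\rangle\ge h\Big)<48\,\mu(h),\tag{4}$$
*then $U$ is a union of at most 95 sets of Gaussian width at most $180b$.*

*Proof.* We have $b\le1/10$, $h_-\ge h/2$ and $h-h_-=24/(dh)$. The first claim follows from (3).

Suppose that $\|u-v\|\ge10b$. Then $\|(u+v)/2\|\le\sqrt{1-25b^2}$, so the caps of height $h$ around $u$ and $v$ intersect inside a cap of height $h(1+12.5b^2)$. By (3), their intersection has measure at most $e^{-6.25}\mu(h)<\mu(h)/96$. By Bonferroni's inequality, 96 pairwise $10b$-separated points would give a union of caps of measure at least $(96-47.5)\mu(h)$, contradicting (4). So $U$ is covered by at most 95 sets of the form $U'=U\cap B(u_0,10b)$ with $u_0\in U$.

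Suppose that $w(U')>180b$ for one of them. Rotate so that $u_0=e_1$, and write $u=(u_1,u')$. On $U'$ we have $1-50b^2\le u_1\le1$ and $\|u'\|\le10b$. With $g'$ standard Gaussian in $\mathbb R^{d-1}$, the variable $Z=\max_{u\in U'}\langle g',u'\rangle$ has mean at least $180b-50b^2\ge175b$ and variance at most $100b^2$. Hence $Z\ge155b$ with probability at least $3/4$. Also, $\|g'\|^2\le2d$ with probability at least $1/2$.

Write $\theta=(\theta_1,\sqrt{1-\theta_1^2}\,\theta')$, where $\theta'=g'/\|g'\|$ is independent of $\theta_1$. With probability at least $1/4$ over $\theta'$, some $u\in U'$ satisfies
$$\langle\theta',u'\rangle\ge\frac{155b}{\sqrt{2d}}=\frac{155hb^2}{\sqrt2}.$$
For this $u$, the inner product $\langle\theta,u\rangle$ is concave in $\theta_1$. At $\theta_1=h_-$ it is at least $h(1-74b^2)+77.5hb^2\ge h$. At $\theta_1=1$ it equals $u_1\ge1/2\ge h$. So it is at least $h$ whenever $\theta_1\ge h_-$. The left side of (4) is then at least $\mu(h_-)/4\ge e^6\mu(h)/4>48\mu(h)$, a contradiction. ∎

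### B.3 Most Balls Meet the Data in Simple Pieces

**Lemma 4.** *Let $S$ be finite and nonempty, $W=W_1(S)$ and $\kappa=4+\ln W$. There are $\rho\in(0,1]$ and a Borel set $E$ such that:*

1. *$W_\rho(S)\le eW$;*
2. *$\operatorname{vol}(E)\le\frac14W\operatorname{vol}(\rho B)$;*
3. *for $y\notin E$, the set $S\cap B(y,\rho)$ is a union of at most 95 sets $A$ with $d\ln(1+w(A)^2)\le C\kappa$.*

*Proof.* **Case $d<400\kappa$.** Take $\rho=1$ and $w_0=8W^{1/(2d)}$, and let
$$E=\{y\in S+B:\ w(S\cap B(y,1))>w_0\}.$$
Item 1 is trivial. Item 3 holds because $d\ln(1+w_0^2)\le d\ln65+\ln W\le C\kappa$.

For item 2, we may assume that $E\ne\emptyset$, so that $w_0\le\sqrt d$. Fix $y\in E$. By the Chebyshev and Markov inequalities, with probability at least $1/4$ we have $\|g\|^2\le2d$ and $\langle g,s-y\rangle\ge w_0/2$ for some $s\in S\cap B(y,1)$. On this event,
$$\Big\|s-y-\frac{w_0}{4d}g\Big\|^2\le1-\frac{w_0^2}{8d}=:\rho_1^2.$$
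Integrating over $y\in E$ and using translation invariance of volume, we get $\operatorname{vol}(E)/4\le\operatorname{vol}(S+\rho_1B)$. Since $1-\rho_1\ge4W^{1/d}/d$, Lemma 1 gives $\operatorname{vol}(E)\le4e^{-4}\omega W\le\omega W/4$.

**Case $d\ge400\kappa$.** Let $\sigma=\kappa^{-1/2}\le1/2$ and $\rho_0=\sqrt{1-\sigma^2}$. For every $\rho\in[\rho_0,1]$, Lemma 1 gives
$$W_\rho(S)\le W^{1+\sigma^2}\le eW.\tag{5}$$
Define
$$q(y)=\mathbb P(y+\sigma\theta\in S+\rho_0B),\qquad H(\rho)=\frac{\rho^2-1+2\sigma^2}{2\sigma\rho}.$$
For $x\ne0$,
$$\|x-\sigma\theta\|\le\rho_0\iff\langle\theta,x/\|x\|\rangle\ge H(\|x\|).\tag{6}$$
We have $H'\ge1/(2\sigma)$ on $(0,\infty)$, and $H$ maps $[\rho_0,1]$ into $[\sigma/2,\sigma]$. Put $E_\rho=\{y:q(y)\ge48\mu(H(\rho))\}$.

*Choice of the radius.* We claim that $E_\rho$ satisfies item 2 for some $\rho\in[\rho_0,1]$. Let
$$f(x)=\mu\big(H(\max\{\|x\|,\rho_0\})\big)\mathbf 1\{\|x\|\le1\},$$
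and let $X$ be uniform on $\rho_0B$. By (6), $X+\sigma\theta$ has density $\mu(H(\|x\|))$. It lies in $B$ whenever $\langle X,\theta\rangle\le0$, which has probability $1/2$. It lies in $\rho_0B$ with probability at most $e^{-d\sigma^2/8}<1/4$, because two balls of radius $\rho_0$ with centers at distance $\sigma$ intersect inside a ball of radius $\sqrt{\rho_0^2-\sigma^2/4}$. Therefore $\int f\ge\operatorname{vol}(\rho_0B)/4$.

For $0<v\le f(0)$, the set $\{f\ge v\}$ is a ball $\rho B$ with $\rho\in[\rho_0,1]$ and $\mu(H(\rho))\ge v$. In particular, $E_\rho\subset\{q\ge48v\}$. If the claim failed, we would have $\operatorname{vol}\{q\ge48v\}\ge\frac W4\operatorname{vol}\{f\ge v\}$ for all $v>0$. Integrating over $v$ would give
$$\operatorname{vol}(S+\rho_0B)=\int q\ge12W\int f\ge3W\operatorname{vol}(\rho_0B),$$
contradicting (5). Fix a radius $\rho$ given by the claim, and set $E=E_\rho$. Items 1 and 2 now hold.

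*Structure outside $E$.* Let $h=H(\rho)$, so that $10/\sqrt d\le\sigma/2\le h\le1/2$. Fix $y\notin E$. By Lemma 3, $q(y)<48\mu(h)<\mu(h_-)\le1$. Since $\sigma\le\rho_0$, this implies $y\notin S$.

For $s\in S\cap B(y,\rho)$, let $u_s=(s-y)/\|s-y\|$. By (6) and the monotonicity of $H$, these vectors satisfy (4). Lemma 3 groups them into at most 95 sets of width at most $180/(h\sqrt d)\le360\sqrt{\kappa/d}$.

Moreover, $\mu(H(\|s-y\|))\le q(y)<\mu(h_-)$, so $H(\|s-y\|)>h_-$. Hence
$$\|(s-y)-\rho u_s\|=\rho-\|s-y\|\le2\sigma(h-h_-)\le96/d.$$
Each of the corresponding subsets $A$ of $S$ therefore has
$$w(A)\le360\sqrt{\kappa/d}+96/\sqrt d\le456\sqrt{\kappa/d}.$$
This proves item 3. ∎

### B.4 Completion of the Proof

Let $W=W_1(S)$ and $t_0=C_2(4+\ln W)$, where $C_2$ is a large absolute constant. Take $\rho$ and $E$ from Lemma 4. By Lemmas 1, 2 and 4,
$$\mathbb E W_1(S_{t_0})\le\mathbb E W_\rho(S_{t_0})=\int_{S+\rho B}\frac{\mathbb P\big(S_{t_0}\cap B(y,\rho)\ne\emptyset\big)}{\operatorname{vol}(\rho B)}\,dy\le\frac W4+95\cdot10^{-4}eW\le\frac W2.$$
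Every $A\subset S$ has $W_1(A)\le W$, so the same time $t_0$ gives $\mathbb EW_1(A_{t_0})\le W_1(A)/2$. The Poisson process is independent on disjoint time intervals. Hence $\mathbb EW_1(S_{jt_0})\le2^{-j}W$ for all integers $j\ge0$.

A center $y$ arriving at time $t$ creates an occupied cell exactly when $y+L$ contains a point of $S$ not covered before $t$. The Mecke formula for Poisson processes gives
$$\mathbb E N(S)=\int_0^\infty\frac{\mathbb E\operatorname{vol}(S_t+L)}\omega\,dt\le\int_0^\infty\mathbb EW_1(S_t)\,dt\le2t_0W.$$
This proves Theorem 1 and the first assertion of Theorem 4.

For the second assertion, take $G=[-\gamma,\gamma]^d$ with $\gamma=\sqrt{2\ln(8d)/d}$. Each of the $2d$ caps forming $B\setminus G$ has volume at most $e^{-d\gamma^2/2}\omega=\omega/(8d)$, so $G$ is admissible. At scale $r$, the cells have $\ell_\infty$-radius at most $2\gamma r=\nu$. ∎

## C Proof of Theorem 2

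### C.1 Shells

**Lemma 5.** *Let $\rho>0$, $\eta=\rho\ln(2)/d$ and $\Sigma=\{x:\rho-\eta\le\|x\|\le\rho+\eta\}$. For every finite $S$,*
$$\operatorname{vol}(S+\Sigma)\ge\tfrac12\operatorname{vol}(S+\rho B).$$

*Proof.* Partition $S+\rho B$ into the sets $Q_I=\{y:S\cap B(y,\rho)=I\}$, for nonempty $I\subset S$. Each lies in a ball of radius $\rho$. The set $Q_I'=Q_I\setminus(S+\Sigma)$ satisfies $Q_I'+\eta B\subset Q_I$. If it is nonempty, Brunn–Minkowski gives
$$\operatorname{vol}(Q'_I)^{1/d}\le\operatorname{vol}(Q_I)^{1/d}-\eta\,\omega^{1/d}\le(1-\eta/\rho)\operatorname{vol}(Q_I)^{1/d}.$$
Thus $\operatorname{vol}(Q_I')\le\operatorname{vol}(Q_I)/2$. Summing over $I$ proves the lemma. ∎

### C.2 Arbitrary Cells

For a bounded Borel set $A$, put $F(A)=\mathbb E\operatorname{vol}(A+\Gamma S)$. This functional is invariant under rigid motions of $A$. Since $S$ is finite, it is unaffected by null sets.

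**Lemma 6.** *Every Borel set $\mathcal C\subset B$ satisfies $F(\mathcal C)\ge\frac14W_1(S)\operatorname{vol}(\mathcal C)$.*

*Proof.* Let $\lambda>0$ satisfy $F(\mathcal C)<\lambda\operatorname{vol}(\mathcal C)$. It suffices to show that $\lambda\ge W_1(S)/4$. Put $J(A)=F(A)-\lambda\operatorname{vol}(A)$.

*A radial minimizer.* Extend $J$ to functions $0\le f\le\mathbf 1_B$ by
$$J(f)=\mathbb E\int\max_{s\in S}f(y-\Gamma s)\,dy-\lambda\int f.$$
This functional is convex and norm-continuous on a weakly compact convex subset of $L^2$, so it attains its minimum. The minimum is negative. Averaging a minimizer over the orthogonal group gives a radial minimizer $f$. Since $J(f)=\int_0^1J(\{f>v\})\,dv$, some level set $A$ of $f$ is also a minimizer.

Thus $A\subset B$ is radial, has positive volume, and minimizes $J$ among the Borel subsets of $B$. Let $\rho\in(0,1]$ be the essential supremum of $\|x\|$ on $A$. After removing a null set, $A\subset\rho B$.

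*Unions of translates.* This step adapts Petridis (2012). For any sets $U,V,T$,
$$(U\cup V)+T=(U+T)\cup(V+T),\qquad(U\cap V)+T\subset(U+T)\cap(V+T).$$
Hence $J(U\cup V)\le J(U)+J(V)-J(U\cap V)$. If $V$ is a translate of $A$, then $U\cap V$ is a translate of a subset of $B$, so $J(V)\le J(U\cap V)$. Adding a translate of $A$ therefore never increases $J$. By induction and monotone convergence, every bounded countable union $U$ of translates of $A$ satisfies
$$F(U)\le\lambda\operatorname{vol}(U).\tag{7}$$

*Thickening.* Take $\eta$ and $\Sigma$ as in Lemma 5. Let $U=\bigcup_{i\ge1}(A+x_i)$, with the $x_i$ iid uniform on $\eta B$. Since $A$ is radial, every neighborhood of every point of norm $\rho$ meets $A$ in positive volume. So each interior point of $\Sigma$ lies in $U$ almost surely. By Fubini's theorem, some realization of $U$ contains almost all of $\Sigma$.

Also, $U\subset(\rho+\eta)B$, which has volume at most $2\operatorname{vol}(\rho B)$. By Lemma 5, the rotation invariance of $\Sigma$, and (7),
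$$\tfrac12\operatorname{vol}(S+\rho B)\le F(\Sigma)\le F(U)\le2\lambda\operatorname{vol}(\rho B).$$
Thus $\lambda\ge W_\rho(S)/4\ge W_1(S)/4$, by Lemma 1. ∎

### C.3 Completion of the Proof

A cell $\mathcal C$ meets $\tau S$ exactly when $X\in\mathcal C-\Gamma S$. If $\mathcal C$ meets $(M-R-2)B$, then $\mathcal C-\Gamma S\subset MB$. Since $-\Gamma$ is also Haar distributed, such a cell is occupied with probability $F(\mathcal C)/\operatorname{vol}(MB)$. These cells cover $(M-R-2)B$, so summing Lemma 6 over them proves the inequality.

For a random partition, take expectations, bound the average over $\tau$ by the supremum, and let $M\to\infty$. ∎

## D Proof of Theorem 3 and Corollary 1

**Upper bound.** Each training point is uncovered at time $t$ with probability $e^{-t}$. By the Mecke formula and Jensen's inequality,
$$\mathbb E\sum_k\sqrt{n_k}=\frac1\omega\int_0^\infty\!\!\int\mathbb E\sqrt{m_{S_t}(y)}\,dy\,dt\le\frac1\omega\int_0^\infty\!\!\int e^{-t/2}\sqrt{m_S(y)}\,dy\,dt=2n\Lambda_1(S).$$

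**Lower bound.** Let $S^u$ retain each $z_i$ independently with probability $1-e^{-u}$. The identity $\sqrt m=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-mu})u^{-3/2}du$ gives
$$n\Phi_\Pi(\tau S)=\int_0^\infty\frac{\mathbb E N_\Pi(\tau S^u)}{2\sqrt\pi\,u^{3/2}}\,du,\qquad n\Lambda_1(S)=\int_0^\infty\frac{\mathbb EW_1(S^u)}{2\sqrt\pi\,u^{3/2}}\,du,$$
where the expectations are over $S^u$. Applying Theorem 2 to each $S^u\subset RB$, we obtain
$$\mathbb E_\tau\Phi_\Pi(\tau S)\ge\frac14\Big(1-\frac{R+2}M\Big)^d\Lambda_1(S).\tag{8}$$
Letting $M\to\infty$ proves the first assertion of Theorem 3.

**The deviation.** We use the symmetrization argument of Cohen et al. (2020). Fix a partition. Let $\xi_i$ be independent random signs, and let $v_i$ be the indicator vector of the cell of $z_i$. By Khintchine's inequality and desymmetrization,
$$\frac n{\sqrt2}\mathbb E\Phi_\Pi\le\mathbb E\Big\|\sum_i\xi_iv_i\Big\|_1\le2\,\mathbb E\Big\|\sum_i(v_i-p)\Big\|_1+\sqrt n=4n\,\mathbb E\Delta_\Pi+\sqrt n.$$
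Average (8) over $S\sim P^n$ and $\Pi$, and let $M\to\infty$. Together with Proposition 2, this yields
$$\bar\Delta_{\Pi_1}(P)\le2\,\mathbb E\Lambda_1(S)\le8\sup_\tau\mathbb E\,\Phi_\Pi(\tau S)\le32\sqrt2\,\sup_\tau\bar\Delta_\Pi(\tau P)+\frac{8\sqrt2}{\sqrt n}.$$
This proves the second assertion. ∎

**Proof of Corollary 1.** The algorithm is robust for every realization of $\Pi_1$, so we may average (1) over $\Pi_1$. The function $\Psi(S)=\mathbb E_{\Pi_1}[\Delta_{\Pi_1}(S)-\Phi_{\Pi_1}(S)]$ has nonpositive mean by Proposition 2. Replacing one sample changes each of $\Delta$ and $\Phi$ by at most $1/n$. By McDiarmid's inequality, $\Psi(S)\le\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$. Finally, $\mathbb E_{\Pi_1}\Phi_{\Pi_1}(S)\le2\Lambda_1(S)$ by Theorem 3. ∎

## E Proof of Proposition 3 and of the Examples

**Proof of Proposition 3.** Let $S$ be a finite $1/d$-net inside $Q=[0,2d]^d$. Then
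$$(2d)^d\le\omega W\le(2d+2)^d\le e(2d)^d,$$
so $\ln W=\Theta(d\ln d)$. If $S$ occupies $N$ cells, then $N$ balls of radius $1+1/d$ cover $Q$. Repeating them periodically covers $\mathbb R^d$. Hence $\vartheta_d\le eN\omega/(2d)^d\le e^2N/W$. The last inequality of the proposition follows from $\vartheta_d\ge cd$ and $d=\Theta(\ln W/\ln\ln W)$. ∎

**Proof of Example 1.** Let $\omega_j$ be the volume of the $j$-dimensional unit ball, so that $\omega_{j-1}/\omega_j\le\sqrt j$. Steiner's formula for the cube gives
$$W_r(S)\le\sum_{j=0}^p\binom pj\Big(\frac Rr\Big)^j\frac{\omega_{d-j}}{\omega_d}\le\Big(1+\frac{R\sqrt d}r\Big)^p.$$
Substituting the radius from Theorem 4 proves the bound for carving.

For the grid, split the coordinates into $p$ equal blocks, and use their normalized indicator vectors as edge directions. Along one edge, each of $d/p$ coordinates moves by $R\sqrt{p/d}$. That edge meets $1+\frac R{2\nu}\sqrt{d/p}$ cells on average. The count for the cube is the product of the $p$ independent counts for its edges. ∎

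**Proof of Example 2.** With probability at least $1-ne^{-d/2}$, all points satisfy $\|z_i-\mu_0\|\le2\sigma\sqrt d$. In that case $w(S)\le2\sigma\sqrt{2d\ln n}$. Urysohn's inequality gives $\ln W_r(S)\le\sqrt{2d}\,w(S)/r\le8\sqrt2$ for the radius in Theorem 4, which proves the claim for carving.

The grid separates two given samples in each coordinate independently with probability at least $c\sigma/\nu$. The probability that some pair shares a cell is therefore at most $n^2\exp\big(-c\sqrt{d/(\ln(8d)\ln n)}\big)$, which tends to zero. ∎

**Proof of Example 3.** Two balls of radius $r$ with centers at distance $s$ overlap in a fraction at most $e^{-ds^2/(8r^2)}$ of their volume. Here this fraction is at most $1/n$. Bonferroni's inequality gives $W_r(S)\ge n-\binom n2/n\ge n/2$, and Theorem 2 completes the proof. ∎
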